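# THE CONSENSUS OF UNRELATED CLUSTERINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus clustering is usually judged against what random inputs would have produced. We ask what random inputs do produce. Let each of $k$ clusterings assign $n$ elements independently and uniformly to $q$ blocks. For fixed $q$ and $k$, with $q=2$ or $k\le 2q$, we solve the limiting median partition problem exactly. With high probability as $n\to\infty$, every block of the median is an intersection of blocks of just $t=\lceil (k(q-2)+2)/(2q-2)\rceil$ inputs, possibly cut by one more input in a tie case. The constant 2 in $k\le2q$ is best possible as $q\to\infty$. For fixed $q\ge3$ and large $k$, we determine the limiting advantage of the median over the partition into singletons, up to a factor polynomial in $k$. For bipartitions, $n\ge200k\ln n$ suffices for the exact median to refine a single input and depend on at most three, with high probability. This range is optimal up to a constant factor among $k\le n$.

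*Keywords:* consensus clustering; median partition; null model; subcube partitions

## 1. Introduction

Consensus clustering returns an answer even when the clusterings it combines have nothing in common. To interpret that answer, one needs to know what the method does with pure noise.

Filkov and Skiena [1] proposed to assess an integration of data sets by comparing the average sum of distances (Avg. SOD) of its median partition with that of random inputs. They estimated this baseline by simulation, and observed that for bipartitions it is monotone in the number of elements. Here we study the random median itself. The objective treats all inputs alike, so one might expect a compromise among all of them, or no structure at all. Instead, over a wide range, each block of the median follows a subset of the inputs exactly and ignores the others.

In this paper, for $k$ independent clusterings of $n$ elements into $q$ equally likely blocks:

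- We reduce the limit $n\to\infty$, for fixed $q$ and $k$, to a partition problem in Hamming space. We also show that the expected optimal Avg. SOD is non-decreasing in $n$ (Theorem 1).
- We find all solutions of the limiting problem when $q=2$ or $k\le2q$. This gives the baseline in closed form (Theorem 2).
- We show that this description fails at $k=\lfloor(2+\varepsilon)q\rfloor$, for each $\varepsilon\in(0,1)$ and large $q$ (Theorem 3). For fixed $q\ge3$ we find the exponential rate at which the baseline approaches $1/q$ as $k$ grows (Theorem 4).
- For bipartitions we let $k$ grow with $n$. When $n\ge200k\ln n$, the median is with high probability a decision tree of depth at most two, computable in polynomial time (Theorem 5).

The remaining sections are arranged as follows. Section 2 sets up notation. Section 3 states the limiting problem and reviews earlier work. Section 4 treats few inputs, Section 5 many inputs, and Section 6 bipartitions. Section 7 discusses the consequences.

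## 2. Clusterings as Words

Throughout, $q,k\ge2$ and $a=q-1$. Let $\pi_1,\dots,\pi_k$ be set-partitions of $\{1,\dots,n\}$, each with at most $q$ blocks. The distance $d(\pi,\pi')$ counts the pairs co-clustered in exactly one of $\pi,\pi'$. A *median* is a partition $\pi$, with any number of blocks, that minimizes $S(\pi)=\sum_i d(\pi_i,\pi)$. The Avg. SOD of $\pi$ is $S(\pi)/(k\binom n2)$.

Label the blocks of each input by $\mathbb Z_q$. Element $u$ then carries a word $x_u\in\Omega=\mathbb Z_q^k$. In the *null model* these words are independent and uniform. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

Let $\rho$ be the Hamming distance, and put
$$W(x,y)=k-2\rho(x,y),\qquad Q(B)=\sum_{u,v\in B}W(x_u,x_v),\qquad Q(\pi)=\sum_{B\in\pi}Q(B).$$
The middle sum is over ordered pairs, including $u=v$. Co-clustering two elements lowers $S$ by $W(x_u,x_v)$. Hence, if $R$ is the total number of co-clustered pairs in the inputs,
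$$S(\pi)=R-\tfrac12\,(Q(\pi)-nk).\tag{1}$$
So the medians are the maximizers of $Q$. We also apply $Q$ to subsets and partitions of $\Omega$, counting each word once.

A *box* is a product $B_1\times\dots\times B_k$ of nonempty subsets of $\mathbb Z_q$. A *subcube of codimension $j$* fixes $j$ coordinates and leaves the others free. It corresponds to an intersection of blocks of $j$ inputs. Define
$$t=\Big\lceil\frac{k(q-2)+2}{2a}\Big\rceil,\qquad s=k-t,\qquad \gamma=k-\frac{2sa}{q},\qquad D=\gamma q^s.\tag{2}$$
Then $s,t\ge1$, and the choice of $t$ is equivalent to $2/q\le\gamma<2$. For example, $t=\gamma=1$ when $q=2$, and $t=\lceil k/2\rceil$ when $k\le q$.

A subcube of codimension $t$ is called *admissible*. In the *tie case* $\gamma=2/q$, we also call admissible any set obtained from such a subcube by restricting one free coordinate to a nonempty set of letters. For $q=2$, the admissible sets are the subcubes of codimension one or two.

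**Lemma 1.** *Every box $B$ satisfies $Q(B)\le D|B|$, with equality exactly when $B$ is admissible.*

**Proof.** If the sides have sizes $b_i$, then $Q(B)/|B|=(\prod_i b_i)(\sum_i2/b_i-k)$. This is affine in each $b_i\in[1,q]$. At a vertex of $[1,q]^k$ with $j$ coordinates equal to $q$, its value is $D_j=q^j\gamma_j$, where $\gamma_j=k-2ja/q$.

We have $D_{j+1}-D_j=aq^j(\gamma_j-2)$, with $\gamma_j$ strictly decreasing, $\gamma_s<2$ and $\gamma_{s-1}=\gamma+2a/q\ge2$. So $D_j$ is largest at $j=s$, and also at $j=s-1$ exactly in the tie case. A function affine in each variable is maximal at a point exactly when it is maximal at all vertices of the smallest face containing that point. These points correspond to the admissible boxes. □

## 3. Consensus Clustering of Unrelated Inputs

For large $n$ all words occur about equally often, which suggests the following problem.

NULL CONSENSUS (**NC**): *Given $q$ and $k$, find a partition $P$ of $\mathbb Z_q^k$ that maximizes $Q(P)$.*

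Write $G(q,k)=\max_PQ(P)/(kq^{2k})$. A partition of $\Omega$ *induces* a partition of the elements, by grouping them according to their words.

**Theorem 1.** *Fix $q$ and $k$, and let $n_x$ be the number of elements with word $x$.*

*(i) If $|n_xq^k/n-1|\le1/(7kq^{2k})$ for all $x$, then every median is induced by a solution of **NC**.*

*(ii) In the null model this condition holds w.h.p., and the Avg. SOD of a median tends in probability to $1/q-G(q,k)$. Its expectation is non-decreasing in $n$.*

**Proof.** Suppose $u$ and $v$ have the same word but lie in different blocks. Consider the one element move of $u$ to the block of $v$, and that of $v$ to the block of $u$. The two changes in $Q$ add up to $4k$, so one of the moves is an improvement. Thus a median is induced by a partition $P$ of $\Omega$.

If $|n_xq^k/n-1|\le\delta\le1$ for all $x$, the value of the induced partition, multiplied by $q^{2k}/n^2$, is within $3\delta kq^{2k}$ of $Q(P)$. In (i) this error is below $1/2$. Since $Q(P)$ is an integer, $P$ solves **NC**.

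In the null model we may let $\delta\to0$, and $R/(k\binom n2)\to1/q$. The limit now follows from (1). Finally, the Avg. SOD of a partition of $n+1$ elements is the mean of the Avg. SODs of its restrictions to $n$ elements. Each of those is at least the optimum for the restricted inputs. Taking expectations gives monotonicity. □

The first step of this proof is the classical unanimity property of medians. The problem goes back to Régnier [2]. It is NP-hard [3], even for bipartitions [4]. Approximation ratios of $4/3$ [5] and $1.21$ [6] are known, and there are recovery guarantees for noisy copies of one partition [7]. These results do not describe the optimum on unrelated inputs. Common refinements of a subset of the inputs are the *oligarchic* rules of axiomatic consensus theory [8], where they are forced by an independence axiom rather than by optimization.

The closest work concerns a single block. Ahlswede and Katona [9] asked which binary sets of a given size have least average Hamming distance. Fu, Wei and Yeung [10] proved a bound that is tight at densities $1/2$ and $1/4$, and the inequality in Theorem 2 for $q=2$ is theirs. Fang and Huang [11] settled density $1/8$, and Yu [12] sufficiently small fixed densities in the limit of large dimension. Ahlswede and Althöfer [13] gave asymptotic solutions for exponentially small densities, over any alphabet. We know of no earlier result that is tight for codimensions growing with $q$, as in Theorem 2.

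That theorem can be read as an averaged form of the Erdős–Ko–Rado theorem for words [14–16]. The latter says that if $q\ge t+1$, subcubes are largest among sets of words agreeing pairwise in at least $t$ places. It does not apply here, since the words in a block need only agree often on average. Our proof uses Delsarte's method [17], with a matrix in the spirit of Wilson [18] and Friedgut [19].

## 4. Few Inputs

**Theorem 2.** *Suppose $q=2$ or $k\le2q$. Every nonempty $B\subseteq\Omega$ satisfies $Q(B)\le D|B|$, with equality exactly when $B$ is admissible. Consequently, the solutions of **NC** are precisely the partitions into admissible sets, and*
$$G(q,k)=\frac{\gamma}{kq^t}.$$

By (2), the hypothesis is equivalent to $t\le a$. When $q\ge3$ it also gives $s=\lfloor(kq-2)/(2a)\rfloor\le q+1\le2a$.

We prove the theorem by writing $DI-W$ as a matrix with non-negative entries plus a positive semidefinite matrix. Three lemmas supply the decomposition.

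### 4.1. *The Decomposition*

**Lemma 2.** *For integers $0\le m\le a$, the power series $U_m(z)=(1+z/a)^{-m}(1-z)^{-1}$ has non-negative coefficients.*

**Proof.** The case $m=0$ is clear. Otherwise the coefficients are the partial sums of $\sum_j(-1)^j\binom{m+j-1}{j}a^{-j}$. The ratio of consecutive terms has absolute value $(m+j)/((j+1)a)\le1$, and the first term is 1. □

Define numbers $h_r$ by $h_r=0$ for $r\le0$ and
$$\sum_{r\ge1}h_rz^r=\Big(\frac q{a+z}\Big)^s\sum_{r\ge1}(2r-\gamma)z^r=\Big(\frac q{a+z}\Big)^s\,\frac{z(2-\gamma+\gamma z)}{(1-z)^2}.\tag{3}$$
Let $H(x,y)=h_{\rho(x,y)-s}$, and let $F=DI-W-H$. These are real symmetric matrices indexed by $\Omega$.

**Lemma 3.** *Under the hypothesis of Theorem 2, all entries of $H$ are non-negative.*

**Proof.** If $q=2$ then $s=k-1$, and the only nonzero entry is $h_1=2^s$. Otherwise write $s=s'+s''$ with $0\le s',s''\le a$. The series (3) equals $(q/a)^s z(2-\gamma+\gamma z)U_{s'}(z)U_{s''}(z)$. Since $0<\gamma<2$, Lemma 2 applies. □

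**Lemma 4.** *Under the hypothesis of Theorem 2, $F$ is positive semidefinite.*

**Proof.** The entries of $W$, $H$ and $F$ depend only on Hamming distance. Hence the characters $\chi_w$ of $\mathbb Z_q^k$ are eigenvectors, and the eigenvalues depend only on the weight $\ell$ of $w$. Call them $W_\ell,H_\ell,F_\ell$. From $W(x,y)=2\sum_i[x_i=y_i]-k$ we get $W_1=2q^{k-1}$ and $W_\ell=0$ for $\ell\ge2$.

*Weights at most $t$.* Let $A$ be a subcube of codimension $t$, and let $x$ disagree with it in $r$ fixed coordinates. Exactly $\binom si a^{s-i}$ words of $A$ are at distance $r+s-i$ from $x$. Therefore
$$(W1_A)(x)=q^s(\gamma-2r),\qquad (H1_A)(x)=\sum_i\binom si a^{s-i}h_{r-i}.$$
By (3), the second sum is $q^s(2r-\gamma)$ if $r\ge1$, and is 0 if $r=0$. Thus $(W+H)1_A=D1_A$. Every character of weight at most $t$ is a linear combination of such indicators, so $F_\ell=0$ for $\ell\le t$.

*Weights above $t$.* Let $t<\ell\le k$. Fix a set $T$ of $t$ coordinates, and a word $w$ of weight $\ell-t$ supported outside $T$. Sum the eigenvalues of $H$ at $\chi_{w+w'}$ over all $w'$ supported in $T$. By orthogonality of characters,
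$$\sum_{i=0}^t\binom ti a^{t-i}H_{\ell-i}=q^t\sum_{y:\;y|_T=0}H(0,y)\chi_w(y).$$
The right side vanishes, because every such $y$ has weight at most $s$. It follows that
$$\sum_{i=0}^t\binom ti a^{t-i}F_{\ell-i}=\gamma q^k-2q^{k-1}[\ell=t+1].$$

Together, the two cases give the following identity modulo $z^{k+1}$:
$$\sum_\ell F_\ell z^\ell\equiv\frac{q^kz^{t+1}}{(a+z)^t}\Big(\frac{\gamma}{1-z}-\frac2q\Big)=\frac{q^k}{a^t}\,z^{t+1}\Big(\gamma-\frac2q+\frac{2z}q\Big)U_t(z).$$
Since $\gamma\ge2/q$ and $t\le a$, Lemma 2 shows that every $F_\ell$ is non-negative. □

### 4.2. *The Optimal Blocks*

**Proof of Theorem 2.** By Lemmas 3 and 4,
$$D|B|-Q(B)=1_B^{\mathsf T}H1_B+1_B^{\mathsf T}F1_B\ge0.$$
Suppose equality holds for a nonempty $B$. Then $F1_B=0$, and $H1_B$ vanishes on $B$. So the function $\varphi=W1_B$ equals $D$ everywhere on $B$.

For $y\notin B$, we have $Q(B\cup\{y\})=D|B|+2\varphi(y)+k$. Applying the inequality to this set gives $\varphi(y)\le(D-k)/2<D$. Hence $B$ is exactly the set of maximizers of $\varphi$. But $\varphi$ is a sum of functions of single coordinates, so its maximizers form a box. Lemma 1 now identifies the equality cases.

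Summing over blocks gives $Q(P)\le Dq^k$, with equality exactly when all blocks are admissible. Fixing any $t$ coordinates in all possible ways attains the bound. □

**Corollary 1.** *Fix $q$ and $k$ with $q=2$ or $k\le2q$. In the null model, w.h.p. every median is induced by a partition into admissible sets, and its Avg. SOD tends in probability to*
$$\frac1q-\frac{\gamma}{kq^t}.$$
*The common refinement of any $t$ inputs attains the same limit.*

For example, the limit is $\frac12-\frac1{2k}$ for bipartitions, and $22/81$ for $q=k=3$. Different blocks of the median may follow different sets of inputs.

## 5. Many Inputs

Beyond $k=2q$, blocks shaped like Hamming balls become competitive. To improve on Theorem 2 they must also be packed into a partition, and we do this in two ways.

### 5.1. *The Threshold*

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. If $q$ is large enough and $k=\lfloor(2+\varepsilon)q\rfloor$, then $G(q,k)>\gamma/(kq^t)$. In particular, no solution of **NC** consists of boxes.*

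**Proof.** Both $s$ and $t$ equal $k/2+O(1)$. The number $\gamma=(k-2s)+2s/q$ is positive and congruent to $\varepsilon+o(1)$ modulo 1, so $\gamma\ge\varepsilon/2$.

Put $m=t+2$. By the prime number theorem, there is a prime $p$ between $(1+\varepsilon/8)q$ and $(1+\varepsilon/4)q$. For large $q$,
$$\beta:=\frac{m-p-1}{p+1}\in[\varepsilon/6,1],\qquad \theta:=\frac{q-1}{p-1}\le1-\frac\varepsilon9.$$
Choose nonzero vectors $v_1,\dots,v_m\in\mathbb F_p^2$ so that each of the $p+1$ lines through the origin contains one or two of them. A fraction $\beta$ of the lines contain two.

Independently choose a uniform $b\in\mathbb F_p^2$ and uniform injections $\iota_j:\mathbb Z_q\to\mathbb F_p$. For $x\in\mathbb Z_q^m$ set $\sigma(x)=b+\sum_j\iota_j(x_j)v_j$, and let $C=\sigma^{-1}(0)$. Then $\mathbb E|C|=q^m/p^2$. Call $x$ *covered* if it is within distance one of $C$.

Fix $x$, and condition on $b$ and all the values $\iota_j(x_j)$. If $\sigma(x)=0$, then $x$ is covered. If $\sigma(x)=\lambda v_j$ with $\lambda\ne0$, then $x$ is covered whenever $\iota_j(x_j)-\lambda$ lies in the image of $\iota_j$. This has probability $\theta$, independently for different $j$. Since $\sigma(x)$ is uniform, $x$ is covered with probability at least
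$$\theta+\beta\theta(1-\theta)\ge\theta(1+\eta),\qquad\text{where }\eta=\varepsilon^2/54.$$

Let $Y$ be the number of covered words, and read $0/0$ as 0. By Cauchy–Schwarz and $p\theta\ge a$,
$$\mathbb E\,\frac{Y^2}{|C|}\ge\frac{(\mathbb EY)^2}{\mathbb E|C|}\ge q^ma^2(1+\eta)^2.$$
Fix an outcome attaining this bound. Assign each covered word to some $c\in C$ within distance one. The resulting cells $V_c$ satisfy $\sum_c|V_c|^2\ge Y^2/|C|$.

Take the sets $V_c\times\mathbb Z_q^{s-2}$ as blocks, and make all other words singletons, which contribute positively. The average distance in one of these blocks is at most $2+(s-2)a/q$. So the average of $W$ is at least $\gamma-4/q>0$, and
$$Q(P)\ge(\gamma-4/q)\,(a/q)^2(1+\eta)^2\,q^{k+s}.$$
For large $q$ this exceeds $\gamma q^{k+s}$, which by Lemma 1 bounds every partition into boxes. □

### 5.2. *The Exponential Rate*

**Theorem 4.** *Fix $q\ge3$ and put $\Lambda=a^{-a/(2q)}$. There is $c_q>0$ such that, for all large $k$,*
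$$c_q\,k^{-5/2}\Lambda^k\le G(q,k)\le\Lambda^k.$$

The estimate for a single block follows the entropy method of [13]. We use a result of Ellis and Wang [20] on the Curie–Weiss–Potts model: for $q\ge3$, every probability vector $\nu$ on $q$ letters satisfies
$$\sum_j\nu_j\ln(q\nu_j)\ge\frac{a\ln a}{q-2}\Big(|\nu|^2-\frac1q\Big).\tag{4}$$

**Proof.** *Upper bound.* Each block $B$ of a solution has $Q(B)>0$, since otherwise singletons would be better. Let $\nu^{(i)}$ be the distribution of the $i$th letter of a uniform word of $B$. Then $Q(B)/|B|^2=2\sum_i|\nu^{(i)}|^2-k$, so $\sum_i|\nu^{(i)}|^2>k/2$. Subadditivity of entropy and (4) give
$$\ln\frac{q^k}{|B|}\ge\frac{a\ln a}{q-2}\Big(\frac k2-\frac kq\Big)=-k\ln\Lambda.$$
Thus $Q(P)\le k\sum_B|B|^2\le kq^{2k}\Lambda^k$.

*Lower bound.* Let $m=\lfloor ka/(2q-4)\rfloor\le k$ and $r=\lfloor m/q\rfloor-2$. Let $A$ consist of the words with exactly $r$ nonzero letters among the first $m$. Stirling's formula gives
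$$|A|/q^k=\tbinom mr a^rq^{-m}=\Theta(k^{-1/2}\Lambda^k).$$
The convex function $\kappa(y)=(1-y)^2+y^2/a$ has $\kappa(1/q)=1/q+(q-2)^2/(qa)$ and $\kappa'(1/q)=-2(q-2)/a\le-1$. Hence $\kappa(r/m)\ge\kappa(1/q)+2/m$, and
$$\frac{Q(A)}{|A|^2}=2m\Big(\kappa(r/m)-\frac1q\Big)-\frac{k(q-2)}q\ge1.$$

Select each $v\in\Omega$ independently with probability $1/(4k|A|)$. For each selected $v$, form a block from the words of $A+v$ that lie in $A+v'$ for no other selected $v'$. Make all remaining words singletons.

Given that $v$ is selected, a fixed pair in $A+v$ loses a member with probability at most $1/(2k)$. Since $|W|\le k$, the block has expected value at least $|A|^2/2$. Therefore $\mathbb E\,Q(P)\ge q^k|A|/(8k)$, as required. □

Since $y\ln y/(y-1)$ is increasing, $\Lambda>q^{-(q-2)/(2a)}$. So for fixed $q\ge3$, partitions into boxes fall short of $G(q,k)$ by a factor exponential in $k$.

## 6. Bipartitions

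Theorem 1 requires every word to occur. For $q=2$, far fewer elements suffice.

A *two-level tree* is obtained by choosing one input and then, for each of its two blocks, either keeping the block or splitting it by one other input.

**Algorithm 1.** Best-Two-Level-Tree. For each input and each of its blocks, try all the other inputs as splits, as well as no split, and keep the best. Return the best of the $k$ resulting trees.

Write the words as vectors in $\{\pm1\}^k$. Then $W(x,y)=\langle x,y\rangle$ and $Q(B)=|\sigma_B|^2$, where $\sigma_B=\sum_{u\in B}x_u$. So the algorithm takes time $O(nk^3)$.

**Theorem 5.** *Consider the null model with $q=2$ and $k=k(n)\ge2$.*

*(i) If $n\ge200k\ln n$, then w.h.p. every median is a two-level tree, so Algorithm 1 is exact. The optimal Avg. SOD is then $\frac12-\frac{1+o(1)}{2k}$.*

*(ii) There is an absolute $c>0$ such that, if $k\le n\le ck\ln n$, then w.h.p. every two-level tree can be improved by a one element move.*

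Maximizing $\sum_B|\sigma_B|^2$ is a discrete counterpart of the Gaussian propeller problem of Khot and Naor [21]. The scale $n/\ln n$ is familiar from the capacity of Hopfield networks [22], where the issue is local stability. Part (i) concerns the global optimum over partitions with any number of blocks. It follows from three lemmas, the first a variant of the Friedgut–Kalai–Naor theorem [23].

### 6.1. *Nearly Optimal Blocks*

For $f:\{\pm1\}^k\to[0,1]$ and uniform $x$, let $M(f)=(\mathbb Ef,\ \mathbb E[f(x)x])=(\mu,v)$.

**Lemma 5.** *We always have $|v|^2\le\mu/2$. Suppose that along a sequence of functions, in any dimensions, $\mu$ is bounded away from zero and $\mu/2-|v|^2\to0$. Then $|M(f)-M(1_A)|\to0$ for suitable subcubes $A$ of codimension one or two.*

**Proof.** The function $g(x)=f(x)-f(-x)$ takes values in $[-1,1]$ and has linear part $L(x)=\langle2v,x\rangle$. Hence
$$4|v|^2=\mathbb EL^2\le\mathbb Eg^2\le\mathbb E|g|\le2\mu.$$
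Along the sequence, $\mathbb E(g-L)^2\to0$ and $\mathbb E\,|g|(1-|g|)\to0$. So the distance from $L$ to $\{0,\pm1\}$ tends to zero in mean square.

Sort the absolute values of the coefficients of $L$. Every subsequence has a further subsequence along which they converge to limits $c_1\ge c_2\ge\cdots$ and $\mu$ converges. By the central limit theorem, $L$ then converges in law to $\sum_ic_ix_i+\tau N$. Here $N$ is an independent standard normal variable, and $\tau^2=2\lim\mu-\sum_i c_i^2$.

This limit is supported on $\{0,\pm1\}$, so $\tau=0$. Three nonzero coefficients would give at least four values. Thus the nonzero coefficients are either $c_1=1$, with $\mu\to1/2$, or $c_1=c_2=1/2$, with $\mu\to1/4$. These are the moments of the stated subcubes, and $\tau=0$ makes the convergence hold in norm. □

**Lemma 6.** *Every partition of $\{\pm1\}^k$ into subcubes of codimension one or two induces a two-level tree.*

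**Proof.** A half-cube can be split into such subcubes only by a single coordinate. So it suffices to show that some coordinate is fixed in every block. This is clear if some block is a half-cube.

Otherwise there are four blocks, and we may take one to be $\{x_1=x_2=1\}$. Blocks meeting $\{x_1=1,x_2=-1\}$ must fix $x_2=-1$, and blocks meeting $\{x_1=-1,x_2=1\}$ must fix $x_1=-1$. No block meets both sets. As only three blocks remain, one of these two sets is itself a block. It forms a half-cube together with the first block, and the coordinate defining that half-cube is fixed in every block. □

For a subcube $A$, let $\hat A$ be the set of elements whose words lie in $A$. Put $\omega(\mu)=4k/n+12\mu\ln(e/\mu)$, which is increasing on $(0,1]$.

**Lemma 7.** *If $n\ge200k\ln n$, the following hold w.h.p., with uniform error terms.*

*(a) Every signed sum of the words of $m\ge1$ distinct elements has squared norm at most $mn\,\omega(m/n)$.*

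*(b) For every set $B$ of elements, $(|B|,\sigma_B)/n$ is within $o(1)$ of $M(f)$ for some $f:\{\pm1\}^k\to[0,1]$.*

*(c) Every subcube $A$ of codimension $j\le4$ has $|\hat A|=2^{-j}n+o(n)$.*

*(d) For every element $u$ and subcube $A$ of codimension one or two, $\langle x_u,\sigma_{\hat A}\rangle\ge3n/10-o(n)$ if $x_u\in A$, and $\langle x_u,\sigma_{\hat A}\rangle\le n/5+o(n)$ otherwise.*

**Proof.** (a) Each coordinate $Z$ of a fixed signed sum satisfies $\mathbb Ee^{Z^2/(4m)}\le\sqrt2$. By Markov's inequality, the bound fails with probability at most $(en/m)^{-3m}$. There are at most $(en/m)^{2m}$ signed sums, and $\sum_{m=1}^n(en/m)^{-m}\to0$.

(b) Put $y_u=(1,x_u)$. The convex set $\{\frac1n\sum_uf_uy_u:0\le f_u\le1\}$ has support function $w\mapsto\frac1n\sum_u\max(\langle w,y_u\rangle,0)$. Its expectation is the support function of the convex set of all $M(f)$. The Hausdorff distance between the two sets is the largest difference of these functions over unit vectors $w$. By the symmetrization and contraction inequalities [24], its expectation is at most
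$$4\,\mathbb E\Big|\frac1n\sum_u\epsilon_uy_u\Big|\le4\sqrt{(k+1)/n}\to0,$$
where the $\epsilon_u$ are independent random signs.

(c) Apply Hoeffding's inequality to these $O(k^4)$ subcubes.

(d) By (c), the fixed coordinates of $A$ contribute $n/2+o(n)$ if $x_u\in A$. Otherwise they contribute at most 0. In the free coordinates, $u$ itself contributes between 0 and $k=o(n)$. Given $x_u$ and the fixed coordinates of all words, the rest is a sum of at most $nk$ independent signs. It exceeds $n/5$ in absolute value with probability at most $2e^{-n/(50k)}\le2n^{-4}$. There are only $2k^2n$ pairs $(u,A)$. □

### 6.2. *The Exact Median*

**Proof of Theorem 5(i).** Assume the conclusions of Lemma 7, and let $\pi$ be a median. Any single input has $Q\ge n^2/2$, so $Q(\pi)\ge n^2/2$.

Fix $\mu_0>0$ with $\omega(\mu_0)\le1/4$ for large $n$. Call a block *small* if it has at most $\mu_0n$ elements, and *large* otherwise. By (a), small blocks satisfy $Q(B)\le n|B|/4$. By (b) and Lemma 5, each of the at most $1/\mu_0$ large blocks satisfies $Q(B)\le n|B|/2+o(n^2)$.

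Summing over the blocks, we find that $Q(\pi)=(1/2+o(1))n^2$, that the small blocks hold $o(n)$ elements in total, and that every large block has $Q(B)=n|B|/2+o(n^2)$.

By Lemma 5, each large block $B$ therefore has $(|B|,\sigma_B)/n=M(1_A)+o(1)$ for a subcube $A$ of codimension one or two. Looking at the fixed coordinates of $A$, we see that all but $o(n)$ elements of $B$ lie in $\hat A$. By (c), $|B\triangle\hat A|=o(n)$.

The subcubes of different large blocks are disjoint, since otherwise (c) would give them $(1/16-o(1))n$ common elements. Their densities are multiples of $1/4$ with sum $1-o(1)$, so they partition the cube. By Lemma 6, they induce a two-level tree $T$.

It remains to show that $\pi=T$. Put $B^*=\hat A$ for each large block, and $B^*=\emptyset$ for each small block. Call an element of $B\setminus B^*$ *misplaced*, and let $m=o(n)$ be the number of misplaced elements. Each of them belongs to exactly two of the sets $B\triangle B^*$, and no other element belongs to any.

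Suppose $m\ge1$, and write $\delta_B=\sigma_B-\sigma_{B^*}$. Then
$$Q(\pi)-Q(T)=2\sum_B\langle\sigma_{B^*},\delta_B\rangle+\sum_B|\delta_B|^2.$$
By (d), each misplaced element contributes at most $-n/11$ to the first sum. By (a), the second sum is at most $2mn\,\omega(m/n)=o(mn)$. So $Q(\pi)<Q(T)$, a contradiction. Hence $m=0$ and $\pi=T$.

Finally, $R$ is a sum of $k\binom n2$ pairwise independent indicators of mean $1/2$. By Chebyshev's inequality, $R/(k\binom n2)=1/2+o(1/k)$ w.h.p. Equation (1) now gives the Avg. SOD. □

### 6.3. *Too Few Elements*

**Proof of Theorem 5(ii).** Since $k\le n$, Hoeffding's inequality shows that w.h.p. $|\langle x_u,x_v\rangle|\le n^{0.6}$ for all $u\ne v$.

Fix one of the $O(k^3)$ trees, and condition on the at most three inputs it uses. Let $B$ be its largest block, so $|B|\ge n/4$, and choose $U\subset B$ of size $\lfloor n^{1/3}\rfloor$. For each unused coordinate $l$, put $w_l=\sum_{v\in B\setminus U}x_{v,l}$.

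By the central limit theorem, $|w_l|\ge\sqrt n/10$ with probability at least $3/4$. So, except with probability $e^{-\Omega(k)}$, at least $k/2$ coordinates have this property. Condition on the $w_l$. The sums $Z_u=\sum_lw_lx_{u,l}$, for $u\in U$, are then independent.

We bound their lower tails by grouping, as in [25]. Let $r=\lceil160^2n/k\rceil$, and form $r$ disjoint groups, each with at least $k/(4r)$ of these coordinates. By symmetry and the Paley–Zygmund inequality, each group contributes at most $-\sqrt{kn/r}/40$ to $Z_u$ with probability at least $3/32$. The remaining coordinates contribute at most 0 with probability at least $1/2$. Hence, if $c$ is small enough,
$$\Pr[Z_u\le-4n]\ge\tfrac12(3/32)^r\ge n^{-1/4}.$$

Thus some $u\in U$ has $Z_u\le-4n$, except with probability $\exp(-\Omega(n^{1/12}))$. These failure probabilities are small enough for a union bound over all trees. For such an element $u$,
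$$\sum_{v\in B\setminus\{u\}}\langle x_u,x_v\rangle\le-4n+3n+n^{1/3+0.6}<0.$$
Moving $u$ to an empty block therefore increases $Q$. □

## 7. Discussion and Future Work

In the ranges of Corollary 1 and Theorem 5(i), a highly structured median is no evidence that the inputs are related. On pure noise, the median of $k$ bipartitions has at most four blocks and refines one of the inputs. It also beats the Avg. SOD of a fresh random bipartition by about $1/(2k)$. The Best-of-k heuristic of [1] already achieves this gain to first order.

Theorem 1(i) needs only nearly uniform word frequencies. For fixed $q$ and $k$ in the range of Theorem 2, the structural conclusion therefore also holds w.h.p. for independent random partitions with $q$ equal blocks. It holds as well for independent noisy copies of a hidden partition with at most $q$ blocks, provided the noise is sufficiently close to uniform.

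The bound on the number of input blocks is what makes the baseline non-degenerate. For inputs uniform over all set-partitions, the partition into singletons already has expected Avg. SOD equal to the ratio of Bell numbers $B(n-1)/B(n)$, which tends to zero.

Several questions remain. For $q\ge3$ our results require $n$ to be large in terms of $q$ and $k$, and we have not determined the sample size at which the structure appears. We do not know the exact solutions of **NC** for $q\ge3$ and $k>2q$, or the sharp constant in Theorem 5. It would also be useful to find the amount of common signal at which the median stops following a few inputs and begins to combine them all.
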